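# Leverage is Cost: A Tight Query Complexity Analysis of Gradient-Based Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Mohammadi Amiri and Magdon-Ismail showed that leverage matrices describe how far several gradient-based unlearners end up from retraining. We ask what it costs to close that gap with the best possible method. Suppose training has condition number $\kappa$, and the $j$-th eigenvalue of the $m\times m$ forget self-leverage matrix is at most $k_j$ and at least a floor $k_{m+1}\ge0$. We prove that the minimax number of retain-gradient queries is $\widetilde\Theta(\Lambda\sqrt\kappa)$, where

$$\Lambda=\min_{1\le j\le m+1}\ j\sqrt{\frac{1+k_j}{1+k_{m+1}}},$$

whenever $\kappa$ and $\Lambda$ exceed a universal constant. The lower bound holds in least squares, against all randomized methods with unlimited use of the forget set. The upper bound holds for smooth convex losses whose leverage is dominated by an unknown matrix with this spectrum. For least squares, we also show that storing $O(m\log n)$ numbers for each of the $n$ training examples removes the factor $\Lambda$ for every forget set of size $m$.

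## 1 Introduction

Machine unlearning aims to turn a trained model into the one that would have been obtained without a given forget set. Most scalable methods combine gradients of the forget loss with gradients of the retain loss. Forget gradients are cheap, because the forget set is small. A full retain gradient requires a pass over the rest of the data.

Zhao, Mohammadi Amiri and Magdon-Ismail [1] computed the output gap to retraining at the stationary points of GradDiff, NPO and related methods. Their formulas are exact for linear regression and local otherwise. They identify the forget self-leverage $K_{ff}$ as the matrix that amplifies the gap. They propose using leverage to recognize difficult forget sets, to design better unlearners, and to build audits from sketches.

A formula for one method cannot say whether a forget set is difficult for every method. We address that question, and find that the answer depends on the whole spectrum of $K_{ff}$. Up to logarithms, one training run costs $\sqrt\kappa$ passes, and unlearning costs $\Lambda$ training runs.

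This paper makes three contributions.

1. **A lower bound for all unlearners.** For every leverage spectrum with $\Lambda$ above a constant, $\Omega(\Lambda\sqrt\kappa)$ retain queries are needed in the worst case. This holds even if only the forget outputs must match retraining, and only to constant relative error.
2. **A matching algorithm for convex losses.** A deterministic method attains the bound up to logarithms, without knowing the high-leverage directions. Its query count is independent of the dimension, and it needs no Lipschitz bound on the Hessian.
3. **The value of precomputed leverage.** In least squares, residuals from fits to random labels estimate the leverage of all forget sets at once. With them, each request costs $\widetilde O(\sqrt\kappa)$ queries.

## 2 Related Work

### 2.1 Unlearning methods and their cost

Neel et al. [2] analyze descent on the retain loss in terms of its strong convexity. In our setting, the standard guarantee for accelerated descent is $\widetilde O(\sqrt{\kappa(1+k_1)})$ queries. Van Waerebeke et al. [3] show that forget gradients speed up certified unlearning in a stochastic model. Radić et al. [4] bound the memorization needed when no retain data are available. These results do not describe the role of the leverage spectrum.

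Izzo et al. [5] precompute the hat matrix and relabel forget examples with their leave-out predictions. Theorem 3 builds on that idea, replacing the hat matrix by a random sketch in the style of Spielman and Srivastava [6].

### 2.2 Lower bounds for first-order methods

Braverman et al. [7] proved lower bounds for regression by showing that the unexplored part of a Wishart matrix remains Wishart. We use their observation. We add a construction that controls both the training condition number and the leverage spectrum, and a martingale argument that applies to any fixed set of outputs.

Dereziński et al. [8] and Shamir [9] prove $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bounds for randomized solvers. In [8], large outlying singular values contribute an additive cost. Deletion creates small outlying eigenvalues, whose number multiplies the cost.

### 2.3 Optimization with a few flat directions

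For quadratics, the effect of small outliers on conjugate gradients is classical [10], and Proposition 1 adapts that analysis. For convex functions, Gladin et al. [11] combine cutting planes in a known low-dimensional block with acceleration in the other variables. Applied to all forget outputs, this approach costs $\widetilde O(m\sqrt\kappa)$ queries. Kelner et al. [12] treat unknown subspaces when the objective separates across them.

Our algorithm needs neither a known block nor separability. It discovers slow directions from stalled iterations, an idea that appears in [13, 14], and keeps its earlier cuts valid as the discovered subspace grows.

## 3 Problem Setup

Write the training objective as $\mathcal L=\mathcal R+\mathcal F$, where $\mathcal R$ contains the retain losses and any regularizer, and $\mathcal F$ contains the forget losses. Both are normalized by the number $n$ of training examples. Outputs are linear in $\theta\in\mathbb R^d$, as for a head on frozen features or a linearized network. The $m$ scalar forget outputs are $X_f\theta$, and we put $U=X_f^\top/\sqrt n$. Unmarked norms are Euclidean or spectral.

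**The gold standard.** The trained model $\theta^\star$ minimizes $\mathcal L$, and the retrained model $\theta_r^\star$ minimizes $\mathcal R$. We call $\hat\theta$ *$\varepsilon$-accurate* if

$$\|\hat\theta-\theta_r^\star\|\le\varepsilon\|\theta^\star-\theta_r^\star\|.$$

Equivalently, the largest output gap over unit feature vectors has shrunk by the factor $\varepsilon\in(0,1)$.

**Leverage.** Let $\mathcal R$ be twice continuously differentiable with positive definite Hessian, and define

$$K(\theta)=U^\top\nabla^2\mathcal R(\theta)^{-1}U.$$

For least squares this is the constant matrix $K=K_{ff}/n$ of [1]. Given $\kappa\ge1$ and $k_1\ge\dots\ge k_{m+1}\ge0$, the class $\mathcal C(\kappa,k)$ consists of the instances, in any dimension, that satisfy

$$I\preceq\nabla^2\mathcal R(\theta)+UU^\top\preceq\kappa I,\tag{1}$$

$$k_{m+1}I\preceq K(\theta)\preceq\bar K\tag{2}$$

for all $\theta$. Here $\bar K$ is some fixed matrix whose $j$-th largest eigenvalue satisfies $\lambda_j(\bar K)\le k_j$. The floor $k_{m+1}=0$ is always allowed.

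For least squares, (1) says that training has condition number at most $\kappa$, after rescaling $\theta$. For losses with output curvature at most one, such as cross-entropy, its lower bound follows from $1$-strong convexity of $\mathcal L$.

**Gradient-based unlearning.** An unlearner receives $\theta^\star$, the forget set, $\kappa$ and $k$, but not $\bar K$. A *retain query* returns the value and gradient of $\mathcal R$ at a chosen point. All other computation is free, and the unlearner may be adaptive and randomized. It may therefore reweight, project or precondition forget gradients in any way it can compute. Full-batch retraining is also an unlearner in this sense.

Let $T^\star(\kappa,k,\varepsilon)$ be the fewest queries that give an $\varepsilon$-accurate output with probability at least $2/3$ on every instance of $\mathcal C(\kappa,k)$. Define

$$\Lambda=\min_{1\le j\le m+1}j\sqrt{\frac{1+k_j}{1+k_{m+1}}},\qquad L_\varepsilon=\log\frac{2\kappa(1+k_1)}{\varepsilon}.\tag{3}$$

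## 4 Query Complexity Analysis

We first prove the lower bound in least squares. We then match it for convex losses, and finally show how precomputation avoids it.

### 4.1 Linear squared-loss analysis

**Theorem 1 (Lower bound for every unlearner).** *There are universal constants $c_0,C_0>0$ such that the following holds when $\kappa,\Lambda\ge C_0$. For every unlearner making at most $c_0\Lambda\sqrt\kappa$ retain queries, there is a least-squares instance in $\mathcal C(\kappa,k)$ on which, with probability at least $0.9$, all three inequalities hold:*

$$\mathcal R(\hat\theta)-\mathcal R(\theta_r^\star)>\tfrac12\big(\mathcal R(\theta^\star)-\mathcal R(\theta_r^\star)\big),$$

$$\|X_f(\hat\theta-\theta_r^\star)\|>c_0\|X_f(\theta^\star-\theta_r^\star)\|,\qquad \|\hat\theta-\theta_r^\star\|>c_0\|\theta^\star-\theta_r^\star\|.$$

The proof is in Appendix A.2. The instance has no regularizer, so its excess retain loss is proportional to the squared gap on retain outputs. Thus neither the forget gap nor the retain gap can be closed.

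**Proposition 1 (Retain-only conjugate gradients).** *In least squares satisfying (1), and for every $\tau\ge1$, conjugate gradients on $\mathcal R$ reduces the excess retain loss by the factor $\varepsilon^2$ within*

$$O\Big(\sqrt{\kappa\tau}\,\Big[\log\frac2\varepsilon+\sum_{i:\,\lambda_i(K)>\tau}\log\Big(1+\frac{\lambda_i(K)}\tau\Big)\Big]\Big)$$

*queries.*

When the floor is zero, taking $\tau=1+k_j$ for the best $j$ gives $O(\Lambda\sqrt\kappa L_\varepsilon)$. On these least-squares classes, no use of the forget set improves on retain-only conjugate gradients by more than a logarithm in the worst case. Taking $\tau=1$ gives a statement with no logarithmic slack.

**Corollary 1 (Cost per unit of information).** *Let $\kappa$ and $\mathcal I$ exceed a universal constant. Over least-squares instances satisfying (1) and $\log\det(I+K)\le\mathcal I$, the minimax cost of halving the excess retain loss is $\Theta(\mathcal I\sqrt\kappa)$.*

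Both proofs are in Appendix A.3. In the Gaussian Bayesian model behind ridge regression, $\frac12\log\det(I+K)$ is the information that the forget labels carry about $\theta$, given the retain labels. Removing it costs $\Theta(\sqrt\kappa)$ passes per nat in the worst case.

### 4.2 General convex losses

Polynomial arguments do not apply when the Hessian varies. We instead move the problem to the space of forget outputs. For a target $z\in\mathbb R^m$, define

$$g(z)=\min_\theta\Big\{\mathcal R(\theta)+\tfrac12\|U^\top(\theta-\theta^\star)-z\|^2\Big\},\tag{4}$$

with minimizer $\theta(z)$. We call a solve of (4) an *anchored run*. By (1), it costs $\widetilde O(\sqrt\kappa)$ queries.

**Lemma 1 (Leverage is inverse curvature).** *The function $g$ is minimized at $z_r=U^\top(\theta_r^\star-\theta^\star)$, and*

$$\nabla g(z)=z-U^\top(\theta(z)-\theta^\star),\qquad \nabla^2g(z)=\big(I+K(\theta(z))\big)^{-1},\qquad \|\theta(z)-\theta_r^\star\|\le\|z-z_r\|.$$

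The proof is in Appendix A.4. Each anchored run gives one gradient of $g$, and the high-leverage directions are those in which $g$ is nearly flat.

Our algorithm maintains a subspace $V\subseteq\mathbb R^m$ of pinned directions and a convex body $\mathcal B\subseteq V$ of candidate values. Both start as $\{0\}$. It repeats the following steps, with tolerances given in Appendix A.5.

1. **Relax.** From the centroid $c$ of $\mathcal B$, take proximal steps for $g$ on the slice $c+V^\perp$. Continue while each step halves the gradient along the slice.
2. **Pin.** If a step fails to halve it, add the direction of that step to $V$. Extend $\mathcal B$ by a long interval in that direction and return to Step 1.
3. **Cut.** If the gradient along the slice becomes negligible, inspect the full gradient. Stop if it is small. Otherwise use it to cut $\mathcal B$ through $c$ and return to Step 1.

**Theorem 2 (Upper bound for convex losses).** *On every instance of $\mathcal C(\kappa,k)$, this deterministic algorithm returns an $\varepsilon$-accurate model using $O(\Lambda\sqrt\kappa\,L_\varepsilon^4)$ retain queries.*

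The proof is in Appendix A.5. Let $j$ attain the minimum in (3). The pins are orthogonal, and each has half its squared length in the span of the top $j-1$ eigenvectors of $\bar K$. Hence there are fewer than $2j$ of them. The cuts never need to be discarded, so their total number is $\widetilde O(j)$.

For cross-entropy, curvature bounds are most useful on a bounded region. Suppose $\mathcal R$ is convex and $\kappa$-smooth, $k_{m+1}=0$, and $D_0\ge\|\theta^\star-\theta_r^\star\|$ is known. Then (1) and (2) need only hold within distance $2D_0$ of $\theta^\star$. To see this, add a convex, $O(\kappa)$-smooth radial $C^2$ penalty that vanishes within distance $D_0$ and has Hessian at least $\kappa I$ beyond $2D_0$. This preserves $\theta_r^\star$ and gives the global assumptions with $O(\kappa)$ and $\bar K+I$.

**Corollary 2 (Leverage law).** *If $\kappa,\Lambda\ge C_0$ and $\varepsilon\le c_0$, then*

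$$c_0\,\Lambda\sqrt\kappa\ \le\ T^\star(\kappa,k,\varepsilon)\ \le\ O(\Lambda\sqrt\kappa\,L_\varepsilon^4).$$

| Leverage spectrum | Cost $\Lambda$, in training runs |
|---|---|
| $s$ arbitrary eigenvalues, the rest at most $1$ | $O(s+1)$ |
| $k_1=\dots=k_m=B$, floor zero | $\min\{\sqrt{1+B},\,m+1\}$ |
| $1+k_j=\max\{1,Bj^{-a}\}$, with $m\ge B^{1/a}$ | $\Theta(B^{1/\max\{a,2\}})$ |
| $1+k_1\le B(1+k_{m+1})$ | at most $\sqrt B$ |

*Table 1: Values of (3) for several spectra, with $B\ge1$ and $a>0$.*

Table 1 has two consequences for diagnostics.

- **A few unique directions are cheap.** The top eigenvalue sets the stability threshold of GradDiff in [1]. An isolated top eigenvalue affects the optimal cost only logarithmically.
- **Uniformly high leverage is also cheap.** Consider overparameterized ridge regression, restricted to the row space of the data. As the ridge vanishes, every eigenvalue of $K$ diverges. By (7) in Appendix A.6, the condition number of $I+K$ stays below that of the data Gram matrix, so $\Lambda$ stays bounded.

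The expensive requests are those with many directions spread over many leverage scales.

### 4.3 Precomputed leverage

Consider least squares with data $X\in\mathbb R^{n\times d}$ and ridge $\lambda\ge0$, and put $\bar X=X/\sqrt n$. A *probe* draws independent standard Gaussians $\zeta\in\mathbb R^n$ and $\omega\in\mathbb R^d$, and computes

$$\vartheta=\arg\min_\theta\ \|\bar X\theta-\zeta\|^2+\|\sqrt\lambda\,\theta-\omega\|^2.$$

It stores the residual $\xi=\zeta-\bar X\vartheta$, which is one number per example. A probe is one training run, made before any request arrives. For a forget set $F$ and $r$ independent probes, let $\hat S_F=\frac1r\sum_{t=1}^r\xi_F^{(t)}\xi_F^{(t)\top}$.

**Theorem 3 (One sketch for all forget sets).** *Let $\eta\in(0,1/3]$ and $r\ge C\eta^{-2}(m\log(2n)+\log(1/\delta))$ for a universal constant $C$. With probability at least $1-\delta$, every forget set $F$ of size at most $m$ with positive definite retain Hessian satisfies*

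$$(1-\eta)(I+K)^{-1}\preceq\hat S_F\preceq(1+\eta)(I+K)^{-1}.$$

*On this event and under (1), the iteration $z\leftarrow z-\hat S_F^{-1}\nabla g(z)$ yields an $\varepsilon$-accurate model in $O(\sqrt\kappa\,L_\varepsilon^2)$ retain queries.*

The proof is in Appendix A.6. The sketch estimates every eigenvalue of $I+K$, and hence $\Lambda$, without a retain query. It also removes the factor $\Lambda$ from the cost. By Theorem 1, this can beat every unlearner without stored information, including first-order retraining, by a factor $\widetilde\Omega(m)$.

## 5 Limitations and Discussion

Corollary 2 is a minimax statement for each spectrum bound. Individual instances can be easier, and the bounds differ by $L_\varepsilon^4$. The lower bound counts aggregate retain queries and does not cover methods that read individual retain examples.

The upper bound requires convexity and a single matrix $\bar K$ that dominates the local leverage. Whether pointwise eigenvalue bounds suffice is left open. Its centroid computations take place in dimension below $2j$ and are not counted. Theorem 3 is restricted to least squares. All results concern accuracy and do not give a privacy certificate, and we report no experiments.

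## 6 Conclusion

The spectrum of the forget self-leverage determines the minimax query cost of convex unlearning up to logarithms. Pinning slow forget directions attains this cost, and no use of forget gradients avoids it. In least squares, a leverage sketch computed at training time reduces every request to logarithmically many training runs.

## A Proofs and Detailed Derivations

### A.1 Auxiliary facts

Constants $c,C$ in estimates, and those hidden by $\lesssim$, are universal and may change between lines.

**(F1) Acceleration with errors** [15, Proposition 4]. On a $\mu$-strongly convex, $\beta$-smooth function with minimizer $y^\star$, accelerated descent with gradient errors of norm at most $e$ satisfies

$$\|y_t-y^\star\|\le C\sqrt{\beta/\mu}\,\Big(\exp\big(-\tfrac t2\sqrt{\mu/\beta}\big)\|y_0-y^\star\|+e/\mu\Big).$$

**(F2) Centroid cuts** [16]. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

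**(F3) Gaussian matrices** [17; 18, Propositions 10.1 and A.3]. Let $G$ be an $N\times p$ standard Gaussian matrix.

- If $N\ge p$, all its singular values lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2\mathrm e^{-t^2/2}$.
- If $N\ge p\ge2$, then $\Pr[s_{\min}(G)\le t(N-p+1)/(\mathrm e\sqrt N)]\le t^{N-p+1}$.
- For any fixed $A$, $\mathbb E\|AG\|\le\|A\|_F+\sqrt p\,\|A\|$.

**(F4) Wishart matrices** [19, Section 3.2]. Let $\mathcal W_p$ be the law of $G^\top G$ when $N=p+1$. Let $S\sim\mathcal W_p$, let $v$ be a fixed unit vector, and let $\gamma$ be standard Gaussian on $v^\perp$. Write $\chi_s$ for a chi variable with $s$ degrees of freedom. The standard partition formulas give the following.

- (a) $Sv=\chi_{p+1}^2v+\chi_{p+1}\gamma$, and the Schur complement of $S$ on $v^\perp$ has law $\mathcal W_{p-1}$. These three random objects are independent.
- (b) $S^{-1}v$ has the law of $(v+\gamma/\chi_3)/\chi_2^2$, with $\gamma,\chi_2,\chi_3$ independent.
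- (c) The leading $q\times q$ block of $S^{-1}$ is the inverse of a $\mathcal W_q$ matrix.

### A.2 Proof of Theorem 1

Let $N\ge q$, with $q$ above a universal constant. Let $W\sim\mathcal W_N$ and $E=\sqrt q\,[e_1,\dots,e_q]\in\mathbb R^{N\times q}$.

**Lemma 2 (Spectra).** *With probability at least $0.99$,*

$$\frac{cq^2}N I\preceq W+EE^\top\preceq CN\,I,\qquad \lambda_i(E^\top W^{-1}E)\le\frac{Cq^2}{i^2}\quad(i\le q).$$

*Proof.* By interlacing, the $i$-th smallest singular value of a $(p+1)\times p$ matrix is at least the smallest singular value of its first $p+1-i$ columns. Apply the second part of (F3) and sum over $i<p$. Use monotonicity for $i=p$. With probability at least $0.999$, the $i$-th smallest eigenvalue of a $\mathcal W_p$ matrix is then at least $ci^2/p$ for all $i$.

Together with (F4c), this proves the second claim. The upper bound in the first claim follows from (F3).

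For the lower bound, rotation invariance lets us replace $EE^\top$ by $qP$, where $P$ projects onto the range of an independent $N\times q$ Gaussian matrix $\Gamma$. Work in an eigenbasis of $W$. Let the index $l$ denote its lowest $\lfloor q/4\rfloor$ eigenvectors and $h$ the others. The eigenvalue bound gives $\|W_h^{-1}\|\lesssim N/q^2$ and $\operatorname{tr}W_h^{-1}\lesssim N/q$.

By (F3) and Markov's inequality, with probability at least $0.997$,

$$s_{\min}(\Gamma_l)\ge\sqrt q/4,\qquad \|W_h^{-1/2}\Gamma_h\|^2\lesssim N/q,\qquad \|\Gamma\|^2\lesssim N.$$

For every $v$, it follows that

$$q\|v_l\|^2\lesssim\|\Gamma^\top v\|^2+\|\Gamma_h^\top v_h\|^2\lesssim N\|Pv\|^2+\frac Nq\,v^\top Wv.$$

Also $(q^2/N)\|v_h\|^2\lesssim v^\top Wv$. Combining the two gives $(q^2/N)\|v\|^2\lesssim v^\top(W+qP)v$. ∎

**Lemma 3 (Adaptive queries).** *There are universal $\delta,c>0$ with the following property. Fix a nonzero vector $b$ and a nonzero matrix $A$, and put $x_r=W^{-1}b$. Suppose an algorithm makes at most $\delta N-1$ adaptive products with $W$ and returns $\hat a$ and $\hat x$. Then each of the following has probability at least $0.98$:*

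$$\|\hat a-Ax_r\|>c\|Ax_r\|,\qquad (\hat x-x_r)^\top W(\hat x-x_r)\ge0.9\,b^\top W^{-1}b.$$

*Proof.* Scale so that $\|b\|=1$, and condition on the algorithm's randomness. Append $\hat x$ as a query. Orthogonalizing and padding, we may assume there are $T=\lfloor\delta N\rfloor$ orthonormal queries. Let $Q_t$ hold the first $t$ of them, and define

$$J_t=Q_t(Q_t^\top WQ_t)^{-1}Q_t^\top.$$

Both $J_t$ and $J_tW$ are determined by the first $t$ answers. Let $S_t$ be the Schur complement of $W$ on the orthogonal complement of the queries. By induction using (F4a), its conditional law given those answers is $\mathcal W_{N-t}$.

*The explored part is small.* Fix a vector $u$. Its residual $r_t=u-WJ_tu$ is orthogonal to the first $t$ queries. If the next query is $v$, write $S_tv=\chi^2v+\chi\gamma$ as in (F4a). One step of Gaussian elimination gives

$$u^\top J_{t+1}u=u^\top J_tu+\frac{\langle r_t,v\rangle^2}{\chi^2},\qquad r_{t+1}=r_t-\langle r_t,v\rangle\Big(v+\frac\gamma\chi\Big).$$

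Here $\mathbb E\chi^{-2}=1/(N-t-1)$ and $\mathbb E\|\gamma\|^2=N-t-1$. Hence $\|r_t\|^2$ is a martingale, whatever the query strategy. Summing the first identity, for $\delta\le1/2$,

$$\mathbb E J_T\preceq\frac T{N-T}I\preceq2\delta I.\tag{5}$$

Since $\hat x$ lies in the span of the queries,

$$(\hat x-x_r)^\top W(\hat x-x_r)\ge b^\top W^{-1}b-b^\top J_Tb.$$

The first term on the right has the law of $1/\chi_2^2$. For small $\delta$, (5) and Markov's inequality prove the second claim.

For the first claim, use $\|AJ_Tb\|^2\le\operatorname{tr}(AJ_TA^\top)\,b^\top J_Tb$. Cauchy–Schwarz and (5) give

$$\mathbb E\|AJ_Tb\|\le2\delta\|A\|_F.\tag{6}$$

*The answer is not small.* For a standard Gaussian $\gamma'\in\mathbb R^N$ and $s>0$, we have $\mathbb E\exp(-s\|A\gamma'\|^2)\le(1+2s\|A\|_F^2)^{-1/2}$. Therefore $\Pr[\|A\gamma'\|\le t\|A\|_F]\le\sqrt{\mathrm e}\,t$.

The density of $\chi_3$ relative to a half-normal variable is $x^2$. By symmetry and Cauchy–Schwarz, for $\gamma$ standard Gaussian on $b^\perp$,

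$$\Pr\big[\|A(\chi_3b+\gamma)\|\le t\|A\|_F\big]\le(3\sqrt{\mathrm e}\,t)^{1/2}.$$

By (F4b), $\|Ax_r\|\ge c'\|A\|_F$ with probability at least $0.995$, for a universal $c'>0$. Taking $\delta$ small in (6), we obtain

$$\|A(x_r-J_Tb)\|\ge\tfrac12\|Ax_r\|>0$$

with probability at least $0.99$.

*The unexplored part has an unpredictable scale.* With $u=b$, block inversion gives

$$x_r-J_Tb=(I-J_TW)S_T^{-1}r_T.$$

Apply (F4b) to $S_T$, and condition on the transcript and on the corresponding $\gamma$ and $\chi_3$. Then $A(x_r-J_Tb)=w/\chi_2^2$, where $w$ is fixed and $\chi_2$ is still random.

Suppose $w\ne0$. Projecting onto $w$, the event $\|\hat a-Ax_r\|\le2c\|w\|/\chi_2^2$ implies $|s\chi_2^2-1|\le2c$ for a fixed real $s$. This has probability $O(c)$, since $\log\chi_2^2$ has bounded density. A small $c$ proves the first claim. ∎

**The instance.** Put $\sigma=1+k_{m+1}$, $q=\lfloor c_1\Lambda\rfloor$ and $N=\lfloor c_2q\sqrt\kappa\rfloor$, with small universal $c_1,c_2$. For large $C_0$, $q$ is large and $N\ge q$. Also $q\le m$, because $\Lambda\le m+1$. For $\theta=(x,\phi)\in\mathbb R^N\times\mathbb R^q$, define

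$$\mathcal R=\tfrac12x^\top Wx+\tfrac12\Big\|E^\top x-\frac\phi{\sqrt\sigma}\Big\|^2-\frac{\phi_1}{\sqrt\sigma}+Cq^2,\qquad \mathcal F=\tfrac12\Big\|\phi+\frac{e_1}{\sqrt\sigma}\Big\|^2.$$

Then $\theta^\star=0$ and $U^\top\theta=\phi$. Nothing given to the unlearner depends on $W$, and one product with $W$ answers a retain query. With $b=Ee_1$, minimizing first over $\phi$ shows that

$$x_r=W^{-1}b,\qquad \phi_r=\sqrt\sigma\,(E^\top x_r+e_1),\qquad \mathcal R(0)-\mathcal R(\theta_r^\star)=\tfrac12(1+b^\top W^{-1}b).$$

**Membership in the class.** Work on the event of Lemma 2. The additive constant can be chosen to make the quadratic $\mathcal R$ nonnegative, so it is a least-squares objective. A Schur complement gives

$$K=\sigma(I+E^\top W^{-1}E).$$

Thus $K\succeq k_{m+1}I$. The definition of $\Lambda$ gives $1+k_i\ge\sigma\Lambda^2/i^2$. For $i\le q$ and small $c_1$, it follows that

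$$\lambda_i(K)\le\frac{C\sigma q^2}{i^2}\le\frac{\sigma\Lambda^2}{2i^2}\le k_i.$$

Since $\sigma\ge1$, the full Hessian is within a factor $3$ of $\operatorname{diag}(W+EE^\top,I)$. Substituting $x=(\sqrt N/q)x'$ puts its spectrum in $[c,CN^2/q^2]$. A common rescaling of all parameters then gives (1), for small $c_2$. These changes preserve $K$ and the relative error in each block.

Give each of the other $m-q$ forget examples a private coordinate with zero labels, retain curvature $1/\sigma$ and forget curvature $1-1/\sigma$. This adds eigenvalues $k_{m+1}$ to $K$ and eigenvalues $1$ to the full Hessian. Both optima vanish on these coordinates. The instance now belongs to $\mathcal C(\kappa,k)$.

**The three gaps.** For small $c_0$, the query budget is below $\delta N-1$. For large $q$, we have $b^\top W^{-1}b=q/\chi_2^2\ge10$ with probability at least $0.99$.

The excess retain loss of $(\hat x,\hat\phi)$ is at least $\frac12(\hat x-x_r)^\top W(\hat x-x_r)$. Lemma 3 therefore gives the first inequality of Theorem 1.

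Next, $\|E^\top x_r\|\ge b^\top W^{-1}b\ge1$, so $\|\phi_r\|\le2\sqrt\sigma\|E^\top x_r\|$. Lemma 3 with $A=E^\top$ and $\hat a=\hat\phi/\sqrt\sigma-e_1$ gives the second inequality. With $A=I$, it shows that the $x$ block also has constant relative error, which gives the third.

All these events, including membership in the class, hold together with probability at least $0.92$. Averaging over $W$ yields the required instance. ∎

### A.3 Proof of Proposition 1 and Corollary 1

Let $H_r=\nabla^2\mathcal R$ and $H=H_r+UU^\top\succeq I$. Write $\lambda_i=\lambda_i(K)$, extended by zeros. The eigenvalues of $H^{-1/2}H_rH^{-1/2}$ are $1/(1+\lambda_i)$. By the minimax principle, the $i$-th smallest eigenvalue $\mu_i$ of $H_r$ is at least $1/(1+\lambda_i)$.

Call $\mu_i$ an outlier if $\mu_i<1/(2\tau)$. This forces $\lambda_i>\tau$. Let $s=\lceil\sqrt{\kappa\tau}\rceil$ and

$$\psi(x)=\sin^2\big(s\arcsin\sqrt{x/\kappa}\big).$$

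This is a polynomial of degree $s$ with $\psi(0)=0$ and $0\le\psi\le1$ on $[0,\kappa]$. For $0\le x\le1/(2\tau)$, the angle lies in $[\sqrt{\tau x},\pi/2]$, so $\psi(x)\ge\tau x/3$.

For each outlier, the factor $1-\psi(x)/\psi(\mu_i)$ equals one at zero and vanishes at $\mu_i$. Its absolute value on $[0,\kappa]$ is at most $3(1+\lambda_i)/\tau\le(1+\lambda_i/\tau)^3$.

Multiply these factors by the Chebyshev residual polynomial of degree $t$ for $[1/(2\tau),\kappa]$, which is bounded there by $2\exp(-ct/\sqrt{\kappa\tau})$. For a total degree of the stated order, the product equals one at zero and has absolute value at most $\varepsilon$ on the spectrum. Conjugate gradients minimizes the excess loss over all such polynomials, which proves Proposition 1.

Taking $\tau=1$ gives the upper bound in Corollary 1. For the lower bound, choose $m+1=\lfloor\mathcal I/2\rfloor$ and $1+k_j=((m+1)/j)^2$. Then $\Lambda=m+1$, and every instance in the class has

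$$\log\det(I+K)\le2\log\frac{(m+1)^m}{m!}\le2(m+1)\le\mathcal I.$$

Now apply Theorem 1. ∎

### A.4 Proof of Lemma 1

The gradient formula follows by differentiating (4) at its minimizer. Put $M=\nabla^2\mathcal R(\theta(z))$ and $H=M+UU^\top$. Differentiating the stationarity condition shows that $\theta(z)$ has derivative $H^{-1}U$. The Woodbury identity gives

$$\nabla^2g=I-U^\top H^{-1}U=(I+U^\top M^{-1}U)^{-1}.$$

At $z=z_r$, the point $\theta_r^\star$ minimizes both terms of (4). So $z_r$ minimizes $g$, and $\theta(z_r)=\theta_r^\star$. Finally, $\|H^{-1}U\|\le\|H^{-1/2}\|\,\|H^{-1/2}U\|\le1$, so $\theta(\cdot)$ is $1$-Lipschitz. ∎

### A.5 Proof of Theorem 2

Let $j$ attain the minimum in (3), so that $j\le\Lambda\le\sqrt{1+k_1}$. Put

$$a=\frac1{1+k_1},\qquad \alpha=\frac1{1+k_j},\qquad \beta=\frac1{1+k_{m+1}}.$$

Let $\Pi$ project onto the top $j-1$ eigenvectors of $\bar K$. Lemma 1 and (2) give

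$$aI\preceq\nabla^2g\preceq\beta I\preceq I,\qquad \nabla^2g\succeq\alpha(I-\Pi).$$

The algorithm does not use $\Pi$.

**Normalization.** By (2), $UU^\top\preceq k_1\nabla^2\mathcal R$, so (1) shows that $\mathcal R$ is $a$-strongly convex. Translate so that $\theta^\star=0$. If $\nabla\mathcal R(0)=0$, we are done. Otherwise rescale arguments and values, preserving Hessians, so that $\|\nabla\mathcal R(0)\|=1$. Then

$$1/\kappa\le\|\theta_r^\star\|\le1/a,\qquad \|z_r\|\le D:=\sqrt\kappa/a.$$

Set $\rho=\varepsilon a/(2\kappa)$, $\delta=a\rho/24$ and $\nu=\alpha/8$.

It suffices to find $y$ with $\|\nabla g(y)\|\le\rho$. Indeed, Lemma 1 then gives $\|\theta(y)-\theta_r^\star\|\le\varepsilon/(2\kappa)$. Computing $\theta(y)$ to the same accuracy gives an $\varepsilon$-accurate model.

**Relaxation.** Write $\nabla_\perp$ for the gradient projected onto $V^\perp$. Start at the centroid $y_0=c$. Obtain $y_{t+1}$ by approximately minimizing $g(y)+\frac\nu2\|y-y_t\|^2$ on $c+V^\perp$, so that

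$$\|\nabla_\perp g(y_{t+1})+\nu(y_{t+1}-y_t)\|\le\delta/10.$$

Let $s_t$ estimate $\|\nabla_\perp g(y_t)\|$ to within $\delta/10$. If $s_t\le\delta$, go to the cut step with $y=y_t$. Otherwise, if $t\ge1$ and $s_t>s_{t-1}/2$, pin $v=y_t-y_{t-1}$ and replace $\mathcal B$ by $\mathcal B+[-2D,2D]\,v/\|v\|$.

**There are few pins.** When $v$ is pinned, $\nu\|v\|\ge s_t-\delta/5\ge0.8s_t>0$. Since $v\perp V$,

$$\alpha\|(I-\Pi)v\|^2\le\langle\nabla_\perp g(y_t)-\nabla_\perp g(y_{t-1}),v\rangle\le3.2s_t\|v\|\le4\nu\|v\|^2=\tfrac\alpha2\|v\|^2.$$

Thus $\|\Pi v\|^2\ge\frac12\|v\|^2$. The normalized pins are orthonormal and $\operatorname{tr}\Pi=j-1$. Hence there are at most $2(j-1)$ of them.

**Cuts preserve a ball.** At the cut step, $p=\nabla g(y)$ has a component of norm at most $2\delta$ in $V^\perp$. Compute $\hat p$ with $\|\hat p-p\|\le\delta$. Stop if $\|\hat p\|\le\rho/2$, in which case $\|p\|\le\rho$.

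Otherwise $\|p\|\ge\rho/4$. Let $h$ be the projection of $\hat p$ onto $V$, and intersect $\mathcal B$ with $\{z:\langle h,z-c\rangle\le0\}$. We have $\|h-p\|\le3\delta$ and $\|h\|\le2\|p\|$.

Cocoercivity gives $\langle p,y-z_r\rangle\ge\|p\|^2$, and strong convexity gives $\|y-z_r\|\le\|p\|/a$. Therefore

$$\langle h,c-z_r\rangle=\langle h,y-z_r\rangle\ge\|p\|\Big(\frac\rho4-\frac{3\delta}a\Big)=\frac\rho8\|p\|\ge\frac\rho{16}\|h\|.$$

So $h\ne0$, and the half-space contains the full $m$-dimensional ball of radius $\rho/16$ about $z_r$. Its normal lies in $V$ at all later times. Consequently, $\mathcal B$ always contains the projection of this ball onto the current $V$.

**There are few cuts.** Let $q=\dim V$, and consider $\operatorname{vol}_q(\mathcal B)/(4D)^q$. This quantity starts at one and is unchanged by a pin. By (F2), each cut multiplies it by at most $1-1/\mathrm e$. No cut occurs when $q=0$, and for $q\ge1$ the preserved ball bounds the quantity below by $(\rho/(32D\sqrt q))^q$. Since $q<2j$, there are $O(jL_\varepsilon)$ cuts.

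**Query count.** Every centroid has norm at most $2D\sqrt{2j}$, so each relaxation takes $O(L_\varepsilon)$ proximal steps. Each proximal problem has condition number $O(\beta/\alpha)$. By (F1), it needs $O(\sqrt{\beta/\alpha}\,L_\varepsilon)$ gradients of $g$, each accurate to $\exp(-CL_\varepsilon)$.

A proximal step has length at most $(s_t+\delta)/\nu$. With (F1), this shows that all evaluation points have norm $\exp(O(L_\varepsilon))$. Each gradient therefore takes one anchored run of $O(\sqrt\kappa L_\varepsilon)$ retain queries. Multiplying the four counts gives $O(j\sqrt{\beta/\alpha}\,\sqrt\kappa\,L_\varepsilon^4)$, as claimed. ∎

### A.6 Proof of Theorem 3

Let $H=\bar X^\top\bar X+\lambda I$. A probe fits a standard Gaussian vector using the matrix obtained by stacking $\bar X$ above $\sqrt\lambda I$. The stacked residual is an orthogonal projection of that vector, so its covariance is the projector itself. Taking the first $n$ coordinates gives $\xi\sim\mathcal N(0,I-\bar XH^{-1}\bar X^\top)$.

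By the Woodbury identity, the covariance of $\xi_F$ is

$$(I-\bar XH^{-1}\bar X^\top)_{FF}=I-U^\top H^{-1}U=(I+K)^{-1}.\tag{7}$$

For $\lambda>0$, the left side is also $\lambda\big((\bar X\bar X^\top+\lambda I)^{-1}\big)_{FF}$, which gives the claim following Table 1.

Thus $(I+K)^{1/2}\hat S_F(I+K)^{1/2}$ is the sample covariance of $r$ standard Gaussian vectors. Apply the first part of (F3) with $t=\eta\sqrt r/6$. A union bound over the at most $(2n)^m$ forget sets proves the spectral estimate.

For least squares, $\nabla g(z)=(I+K)^{-1}(z-z_r)$. The iteration therefore contracts $z-z_r$ in the $\hat S_F$-norm by a factor at most $\eta/(1-\eta)\le1/2$. The spectrum of $\hat S_F$ lies in $[2/(3(1+k_1)),\,4/3]$.

Start at $z=0$ and normalize as in Appendix A.5. Then $O(L_\varepsilon)$ iterations with gradient errors $\exp(-CL_\varepsilon)$ give $\|z-z_r\|\le\varepsilon/(2\kappa)$. Each iteration, and the final computation of $\theta(z)$, costs $O(\sqrt\kappa L_\varepsilon)$ queries. ∎
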